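\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newtheorem{result}{Result}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\GUE}{\mathrm{GUE}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dd}{\mathrm{D}_{\diamond}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\norm}[1]{\|#1\|}

\title{Linear and power-law growth of circuit complexity for time-independent Hamiltonians with random exponential tails}
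\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional rates of growth for the constant-error circuit complexity of $e^{-itH}$, where $H$ is a random time-independent Hamiltonian on a ring of $n$ qubits with exponentially decaying interactions. Take any finite-range Hamiltonian with bounded terms, and add on each interval of length $\ell$ a $\GUE$ term of strength $g2^{-\ell/2}$, with an arbitrarily small constant $g>0$. The added terms may be translation invariant. We show that with high probability, and up to logarithmic factors, the complexity in the diamond norm is at least $\min\{n^2t,2^n\}$ at all times from $t=1$ to a doubly exponential time. The complexity is at most polynomial in $nt$, and it eventually recurs to zero. For strengths $g2^{-a\ell}$ with $0<a<1$ the lower bound grows as $t^{1/a-1}$. For commuting Hamiltonians made of diagonal Gaussian terms we determine both unitary and state complexity up to logarithmic factors. For strengths $2^{-\ell}$ they follow the whole curve conjectured by Brown and Susskind: linear growth, saturation and recurrence. The main tool is a small-ball estimate for a weak $\GUE$ term acting on a subsystem of an arbitrary system. The tails are essential to our arguments, and the conjecture for strictly finite-range Hamiltonians remains open.
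\end{abstract}

\section{Introduction}

The circuit complexity of a unitary is the length of the shortest sequence of elementary gates that approximates it. Brown and Susskind \cite{BS18} conjectured that for a chaotic many-body Hamiltonian $H$ the complexity of $U_t=e^{-itH}$ passes through three stages. It grows linearly for an exponentially long time, stays exponentially large for a doubly exponential time, and finally drops back. The conjecture comes from holography, where complexity was proposed as the dual of the growing interior of a black hole \cite{SS14}. It is also a statement about quantum simulation, since it says that a typical evolution cannot be fast-forwarded, even by a circuit designed with full knowledge of $H$.

Simulation algorithms give nearly linear upper bounds for lattice systems \cite{HHKL18}, so the difficulty lies in lower bounds. These are well understood when fresh randomness enters at every time step. For random circuits, polynomial growth was shown in \cite{BCH21}, linear growth of exact complexity in \cite{HFK22}, and saturation and recurrence in \cite{OKHH24}. Linear or almost linear growth at constant error was obtained in \cite{CHH25,Li26}.

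Much less is known for a fixed Hamiltonian. Specially designed Hamiltonians reach superpolynomial complexity under assumptions about $\mathsf{PSPACE}$ \cite{Aar16,AA17,BB17}. The strongest unconditional result is due to Lee, Pilatowsky-Cameo and Choi \cite{LPC26}. They prove that under a generic finite-range Hamiltonian a typical product state has exponential complexity at most times, in the sense of an infinite time average. They do not obtain a polynomial rate of growth, and their bound on the saturation time is doubly exponential. There is a reason for this. At a given time $t\geq2$, the evolutions generated by Hamiltonians with $\mathrm{poly}(n)$ bounded couplings can be covered by $t^{\mathrm{poly}(n)}$ balls, so counting circuits cannot prove more than $\mathrm{poly}(n)\log t$. A superpolynomial bound on state complexity at exponential times would even imply $\mathsf{PSPACE}\not\subset\mathsf{BQP/poly}$ \cite{Aar16}.

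Kotowski, Oszmaniec and Horodecki \cite{KOH23} studied the opposite extreme, in which $H$ is a $\GUE$ or diagonal Gaussian matrix on the whole Hilbert space. Counting works there, but it reveals no period of linear growth: the complexity jumps from zero to an exponential value within constant time. They asked what happens for Hamiltonians with locality, and what can be said about recurrence.

In this work we build sustained growth out of such jumps. We place the ensembles of \cite{KOH23} on all intervals of a spin chain, with strengths that decay exponentially in the length. A term on $\ell$ sites is invisible up to a time exponential in $\ell$, and then raises the complexity to a value exponential in $\ell$. The successive jumps add up to a power of $t$, and the decay rate can be chosen to make the power equal to one.

For commuting terms this picture is not hard to prove. In general it is, because the relevant term is exponentially weaker than the rest of the Hamiltonian, which can average it out and even undo its effect at special times. Unitary invariance, on which the $\GUE$ argument of \cite{KOH23} rests, is lost as well. Our main technical result is that a complexity jump survives in the presence of an \emph{arbitrary} background.

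\subsection*{Significance of our results}

To our knowledge, these are the first unconditional lower bounds on constant-error complexity that grow linearly, or as any power of $t$, over exponentially long times for time-independent lattice Hamiltonians with exponentially decaying interactions. They hold simultaneously at all times in the stated range. They need no assumption of chaos or thermalization, and the perturbation can be arbitrarily weak and free of spatial disorder. In particular, every finite-range Hamiltonian is close to one whose evolution cannot be fast-forwarded by more than a polynomial. The closest result we know for exponentially decaying interactions is an upper bound: Ehrenberg et al.\ \cite{EDB22} showed by truncation that complexity grows sublinearly in a model of strongly localized chains. Our upper bounds use the same idea.

The growth that we prove occurs because longer times resolve weaker couplings. This is how it avoids the obstacles described above, and for the same reason it does not settle the finite-range case. Our upper and lower bounds match for the commuting model, and are only polynomially related for the $\GUE$ model.

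\medskip
\textbf{Structure of the paper:} Section \ref{sec:prelim} defines the models. Section \ref{sec:overview} states the results, lists open problems and sketches the method. Section \ref{sec:unitary} treats unitary complexity, beginning with the main estimate in Subsection \ref{sec:jump}. Section \ref{sec:states} treats states. Two lemmas about Gaussian measure are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We consider $n$ qubits labelled by $\Z_n$ and put $d=2^n$. On operators we use the normalized trace $\tau=\tr/d$, the inner product $\langle X,Y\rangle=\tau(X^\dagger Y)$, the associated norm $\norm{X}_2$, and the operator norm $\norm{X}_\infty$. For a set $I$ of qubits let
\[
\Phi_I(X)=4^{-|I|}\sum_{P}PXP,
\]
where $P$ runs over the Pauli strings supported in $I$. This is the orthogonal projection onto operators that act trivially on $I$. Thus $\norm{H-\Phi_I(H)}_2^2$ is the sum of the squared coefficients of the Pauli strings in $H$ that touch $I$. Setting $J(H)=\max_j\norm{H-\Phi_{\{j\}}(H)}_2$, we get
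\begin{equation}\label{eq:local}
\norm{H-\Phi_I(H)}_2\leq J(H)\sqrt{|I|}.
\end{equation}

Let $\dd(U,V)\in[0,2]$ be the diamond distance between the channels of two unitaries. It satisfies $\dd(U,V)\leq2\norm{U-V}_\infty$. It equals $2\sqrt{1-\nu^2}$, where $\nu$ is the distance from $0$ to the convex hull of the spectrum of $V^\dagger U$ \cite{Wat18}. Hence
\begin{equation}\label{eq:arc}
\dd(U,V)<2\quad\Longleftrightarrow\quad\text{the spectrum of $V^\dagger U$ lies in an arc of length less than $\pi$.}
\end{equation}
For pure states we use the trace distance $\mathrm{D}(\psi,\chi)=(1-|\langle\psi|\chi\rangle|^2)^{1/2}$. We fix a finite, universal, inverse-closed set of two-qubit gates, which may be applied to any pair of qubits.

\begin{definition}[Complexity]
The complexity $C_\vep(U)$ is the least number of gates in a circuit $V$ with $\dd(U,V)\leq\vep$. The complexity $C_\vep(\psi)$ is the least number of gates in a circuit $V$ with $\mathrm{D}(\psi,V\psi_0)\leq\vep$, where $\psi_0=|+\rangle^{\otimes n}$.
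\end{definition}

\textbf{Setting:} We write $U_t=e^{-itH}$ and $\psi_t=U_t\psi_0$. For an operator $X$ on $\ell$ qubits, $\pi_j(X)$ denotes $X$ acting on the sites $j,\dots,j+\ell-1$. As in \cite{KOH23}, the entries of a $\GUE(2^\ell)$ matrix have variance $2^{-\ell}$. Equivalently, the matrix is $2^{-\ell}\sum_Px_PP$, where the sum runs over all $4^\ell$ Pauli strings and the $x_P$ are independent standard Gaussians.

\begin{definition}[$\GUE$ tails]\label{def:gue}
Fix $a,g,J_0>0$. A \emph{background} is any deterministic Hermitian $H_0$ with $\norm{H_0}_\infty\leq J_0n$ and $J(H_0)\leq J_0$. We put
\[
H=H_0+g\sum_{\ell=1}^n2^{-a\ell}\sum_{j\in\Z_n}\pi_j(G_{j,\ell}),\qquad G_{j,\ell}\sim\GUE(2^\ell).
\]
In the \emph{disordered} version all $G_{j,\ell}$ are independent. In the \emph{translation invariant} version $G_{j,\ell}=G_\ell$, with $G_1,\dots,G_n$ independent.
\end{definition}

Every finite-range Hamiltonian with bounded terms is a background, for some $J_0$ independent of $n$. A background need not be geometrically local.

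\begin{definition}[Diagonal Gaussian tails]\label{def:diag}
Fix $a>0$. We put
\[
H=\sum_{\ell=1}^n2^{-a\ell}\sum_{j\in\Z_n}\pi_j(D_{j,\ell}),
\]
where the $D_{j,\ell}$ are independent diagonal $2^\ell\times2^\ell$ matrices with i.i.d.\ standard Gaussian entries.
\end{definition}

This is a version of the l-bit model of many-body localization \cite{SPA13,HNO14}.

Logarithms are in base $2$. Unless called absolute, constants $c,C>0$ may depend on $a,g,J_0,\vep$ and the gate set, but not on $n$ or $t$. We always assume that $n$ is large enough in terms of these parameters. We write $\widetilde\Omega(k)$ for a quantity that is at least $k/\log^Ck$, $\widetilde O(k)$ for one that is at most $k\log^Ck$, and $\widetilde\Theta(k)$ when both hold.

\section{Overview of results}\label{sec:overview}

Below, $T=\exp(2^n/n^C)$ for a suitable constant $C$, and ``with high probability'' means with probability at least $1-C/n$.

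\begin{result}[Growth in an arbitrary background]\label{res:gue}
Fix $0<a<1$, $g>0$ and $0<\vep<2$. Let $H$ be as in Definition \ref{def:gue}, in either version and with any background. With high probability:
\begin{enumerate}[(a)]
\item For all $t\in[1,T]$,
\[
C_\vep(U_t)=\widetilde\Omega\big(\min\{n^{1/a}\,t^{1/a-1},\,2^n\}\big).
\]
For $a=1/2$ this reads $C_\vep(U_t)=\widetilde\Omega(\min\{n^2t,2^n\})$.
\item If $H_0$ has finite range and bounded terms, then $C_\vep(U_t)\leq(nt)^C$ for all $t\geq1$. Here $C$ also depends on the range and on the bound.
\item There is a time $t\in(T,e^{C2^n}]$ with $C_\vep(U_t)=0$.
\end{enumerate}
\end{result}
\noindent Part (a) is Theorem \ref{th:gue}, and parts (b) and (c) follow from Propositions \ref{prop:upper} and \ref{prop:rec}. The error $\vep$ may be any constant below the largest possible distance.

For commuting terms we find the complexity up to logarithmic factors, at every decay rate.

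\begin{result}[The full curve for diagonal Gaussian tails]\label{res:diag}
Fix $a>0$ and $0<\vep<1$, and let $H$ be as in Definition \ref{def:diag}. With high probability:
\begin{enumerate}[(a)]
\item For all $t\in[1,T]$, $\;C_\vep(U_t)=\widetilde\Theta\big(\min\{n(nt)^{1/a},2^n\}\big)$.
\item For all $t\in[1,T]$, $\;C_\vep(\psi_t)=\widetilde\Theta\big(\min\{n(\sqrt n\,t)^{1/a},2^n\}\big)$.
\item There is a time $t\in(T,e^{C2^n}]$ with $C_\vep(U_t)=C_\vep(\psi_t)=0$.
\end{enumerate}
For $a=1$ the two complexities are $\widetilde\Theta(\min\{n^2t,2^n\})$ and $\widetilde\Theta(\min\{n^{3/2}t,2^n\})$.
\end{result}
\noindent The three parts follow from Theorem \ref{th:diag}, Theorem \ref{th:state} and Proposition \ref{prop:rec}.

Result \ref{res:gue} rests on an estimate whose simplest case is the following.

\begin{result}[Complexity jump on a subsystem]\label{res:jump}
Let $K$ be any Hermitian operator and let $H=K+\delta G$, where $G\sim\GUE(2^\ell)$ acts on a set $I$ of $\ell$ qubits. Let $L>0$ and $t\geq\max\{1/L,\,2^{16}L/\delta^2\}$. Then for every unitary $V$,
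\[
\Pp\Big(\dd(U_t,V)<2\ \text{ and }\ \norm{H-\Phi_I(H)}_2\leq L\Big)\leq12\exp\Big(-\frac{c\,4^\ell}{Lt}\Big),
\]
where $c$ is an absolute constant.
\end{result}
\noindent This follows from Theorem \ref{th:jump} and Lemma \ref{lm:blocks}(a) with $m=1$. The bound does not depend on the size of the rest of the system.

\begin{remark}
For $\vep<1$, Result \ref{res:gue}(a) also holds for circuits with ancillas and arbitrary two-qubit channels. Indeed, two unitary channels at distance less than $1$ from the same channel are at distance less than $2$ from each other. Moreover, such circuits with $r$ gates have a net of size $e^{O(r\log(nr))}$, which is small enough for the proof of Lemma \ref{lm:union}.
\end{remark}

\subsection*{Open problems}

First, Result \ref{res:gue} gives no growth for $a\geq1$. Our proof uses only the size of the part of $H$ that touches a given interval, and we expect that faster decay requires finer information about the background.

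Second, the proof needs an arc of the circle to be free of eigenvalues of $V^\dagger U_t$, which ties it to the diamond norm. We do not know the analogue of Result \ref{res:gue}(a) for states, or for constant error in the norm $\norm{\cdot}_2$.

Finally, it would be interesting to find the true exponent of growth for $\GUE$ tails, and a thermalizing model in which linear upper and lower bounds meet.

\subsection*{Overview of proofs and techniques}

As in \cite{KOH23}, we take a union bound over circuits. It suffices to show that $U_t$ lies in any fixed ball with probability at most $e^{-k}$, where $k$ is roughly the desired complexity. For a given $t$ we pick one length $\ell=O(\log(nt))$ and condition on all terms of other lengths. This reduces the problem to a situation like that of Result \ref{res:jump}.

The scales in that result have a heuristic explanation. By Fermi's golden rule, the perturbation $\delta G$ should become visible at time $t\approx L/\delta^2$. As a function of the Gaussian coefficients, $U_t$ has Lipschitz constant $\delta t2^{-\ell}$. Concentration of measure then suggests the exponent $4^\ell/(\delta t)^2\approx4^\ell/(Lt)$.

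The work lies in proving that $U_t$ does fluctuate. A large derivative does not imply this, since it may average to zero. Suppose that $U_t$ is near $V$. Then $R=(\id+V^\dagger U_t)^{-1}$ is bounded, and its derivative in the direction $A$ is
\[
i\int_0^tW_u^\dagger AW_u\,du,\qquad W_u=U_uR.
\]
Apart from the factor $i$, this is a completely positive map of $A$. The positivity is the one familiar from the Wigner--Smith time delay in scattering theory. It is preserved by averaging, and it makes the averaged derivative large as soon as the operators $\E W_u$ are not small. The key point is that this last condition holds automatically. A Cauchy--Schwarz inequality bounds the variance of $W_u$ by the mean of $\norm{R-\frac12\id}_2^2$, whereas $\norm{W_u}_2^2$ exceeds $\norm{R-\frac12\id}_2^2$ by exactly $\frac14$. So $R$ has a large variance, which is impossible for a bounded operator.

This argument has to be run on an exponentially unlikely event. For that purpose we show that the Clark--Ocone formula for the variance is stable under conditioning. Small-ball estimates were also derived from the response to small variations in \cite{Li26}, by a different method that uses the independent gates of a random circuit.

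\section{Unitary complexity}\label{sec:unitary}

\subsection{A complexity jump in an arbitrary background}\label{sec:jump}

We state the main estimate in a form that covers both versions of Definition \ref{def:gue}.

\begin{theorem}\label{th:jump}
Let $H=K+\sum_{\alpha=1}^Nx_\alpha A_\alpha$, where $K,A_1,\dots,A_N$ are Hermitian and $x$ is a standard Gaussian vector. Let $\sigma,w,\kappa>0$ and let $I_1,\dots,I_m$ be sets of qubits. Put $A_0=\sigma\sqrt\kappa\,\id$ and $\Psi(X)=\sum_{\alpha=0}^NA_\alpha XA_\alpha$. Assume that for all $y\in\R^N$ and all operators $X$,
\begin{equation}\label{eq:hyp}
\Big\|\sum_{\alpha=1}^Ny_\alpha A_\alpha\Big\|_2\leq\sigma|y|,\qquad
\langle X,\Psi(X)\rangle\geq\frac{w^2}{m}\sum_{i=1}^m\norm{\Phi_{I_i}(X)}_2^2 .
\end{equation}
Let $L,t>0$ satisfy $Lt\geq1$, put $M=\min\{Lt,d\}$, and assume $w^2t^2\geq2^{16}M$. Then for every unitary $V$,
\[
\Pp\Big(\dd(U_t,V)<2\ \text{ and }\ \max_i\norm{H-\Phi_{I_i}(H)}_2\leq L\Big)\leq4\exp\Big(\kappa-\frac{c\,w^2}{\sigma^2M}\Big),
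\]
where $c$ is an absolute constant.
\end{theorem}

The proof uses the following lemma, which is proved in the Appendix. We denote by $\gamma$ the standard Gaussian measure on $\R^N$. For a random vector we write $\Var f=\E|f-\E f|^2$.

\begin{lemma}\label{lm:clark}
Let $(\xi_r)_{r\in[0,1]}$ be a standard Brownian motion in $\R^N$ with filtration $(\mathcal F_r)$. Let $\Omega\subset\R^N$ be a Borel set with $\gamma(\Omega)=e^{-\Lambda}>0$, and let $\Q=\Pp(\,\cdot\mid\xi_1\in\Omega)$. If $f$ is a $C^1$, $\lambda$-Lipschitz map from $\R^N$ to a Euclidean space, then
\[
\bigg|\,\big(\Var_\Q f(\xi_1)\big)^{1/2}-\Big(\int_0^1\E_\Q\sum_{\alpha=1}^N\big|\E_\Q[\partial_\alpha f(\xi_1)\mid\mathcal F_r]\big|^2dr\Big)^{1/2}\bigg|\leq9\lambda\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:jump}]
\emph{Step 1: reductions.} Write $x=\sqrt{1-\theta^2}\,x'+\theta x''$ with $x',x''$ independent standard Gaussian vectors, and condition on $x'$. This changes $K$ and multiplies $A_\alpha$, $\sigma$ and $w$ by $\theta\in(0,1]$. It leaves $\kappa$ and $w/\sigma$ unchanged. We may therefore assume
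\begin{equation}\label{eq:norm}
w^2t^2=2^{16}M .
\end{equation}
Put $S=V^\dagger U_t$. Let $\Omega$ be the set of $x$ for which the spectrum of $S$ lies in $\{e^{i\vartheta}:|\vartheta|\leq3\pi/4\}$ and $\max_i\norm{H-\Phi_{I_i}(H)}_2\leq L$. By \eqref{eq:arc}, the event in the theorem is covered by the four sets $\Omega$ that correspond to $\pm V$ and $\pm iV$. Writing $\gamma(\Omega)=e^{-\Lambda}$, it is enough to prove
\begin{equation}\label{eq:goal}
\Lambda+\kappa\geq\frac{c}{\sigma^2t^2}.
\end{equation}
We may assume $\Lambda<\infty$. In the rest of the proof, $\E$ and $\Var$ refer to the measure $\Q$ of Lemma \ref{lm:clark}, with $x=\xi_1$. Thus $x\in\Omega$ almost surely.

\medskip
\emph{Step 2: three functions of $H$.} Fix a smooth function $\varphi(z)=\sum_{j\in\Z}c_jz^j$ on the unit circle that equals $(1+z)^{-1}$ for $|\arg z|\leq7\pi/8$. For $s\in[0,t]$ define
\[
R=\varphi(S),\qquad W_s=U_sR,\qquad R_s=U_sRU_s^\dagger .
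\]
Let $\partial_A$ denote the derivative with respect to $H$ in a Hermitian direction $A$, and write $\partial_\alpha=\partial_{A_\alpha}$. Duhamel's formula gives $\norm{\partial_AU_s}_2\leq t\norm{A}_2$. Since $\sum_j(1+|j|)|c_j|<\infty$, each $f\in\{R,W_s,R_s\}$ is a $C^1$ function of $H$ with $\norm{\partial_Af}_2\leq C_1t\norm{A}_2$, where $C_1$ is absolute. By \eqref{eq:hyp}, $f$ is $\lambda$-Lipschitz in $x$ with $\lambda=C_1\sigma t$. Also $\norm{\partial_0f}_2\leq\lambda\sqrt\kappa$. Define
\[
\D(f)^2=\int_0^1\E\sum_{\alpha=0}^N\big\|\E[\partial_\alpha f\mid\mathcal F_r]\big\|_2^2\,dr ,
\]
where the sum now includes $\alpha=0$. Lemma \ref{lm:clark} gives
\begin{equation}\label{eq:eta}
\big|\D(f)-\sqrt{\Var f}\,\big|\leq\eta:=\lambda\big(9\sqrt\Lambda+\sqrt\kappa\big).
\end{equation}
If $\eta>1/50$, then \eqref{eq:goal} holds. We assume $\eta\leq1/50$ and derive a contradiction.

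For $x\in\Omega$, and for all nearby Hamiltonians, $R=(\id+S)^{-1}$. Its eigenvalues are $\frac12-\frac i2\tan(\vartheta/2)$. So on $\Omega$ we have
\begin{equation}\label{eq:R}
R^\dagger=RS=\id-R,\qquad\norm{R-\tfrac12\id}_\infty\leq\tfrac54,\qquad\norm{R}_\infty^2\leq2 .
\end{equation}
Put $b^2=\E\norm{R-\frac12\id}_2^2$, so that $b\leq5/4$. The operator $R-\frac12\id$ is anti-Hermitian, and $R_s$ is unitarily conjugate to $R$. Therefore
\begin{equation}\label{eq:b}
\Var R\leq b^2,\qquad\Var R_s\leq b^2,\qquad\E\norm{W_s}_2^2=\tfrac14+b^2 .
\end{equation}

\emph{Step 3: the derivatives.} Fix $s$, a direction $A$ and a point of $\Omega$. Let
\[
B_1=\int_0^sU_u^\dagger AU_u\,du,\qquad B_2=\int_s^tU_u^\dagger AU_u\,du,\qquad B=B_1+B_2 .
\]
Then $\partial_AU_s=-iU_sB_1$ and $\partial_AS=-iSB$. Using \eqref{eq:R} we obtain
\begin{align*}
\partial_AR&=-R(\partial_AS)R=iR^\dagger BR,\\
\partial_AW_s&=iU_s\big(-B_1R+R^\dagger BR\big)=iU_s\big(-RB_1R+R^\dagger B_2R\big),\\
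\partial_AR_s&=iU_s\big(-B_1R+R^\dagger BR+RB_1\big)U_s^\dagger=iU_s\big(RB_1R^\dagger+R^\dagger B_2R\big)U_s^\dagger .
\end{align*}
Set $Y_u=-U_uR^\dagger U_s^\dagger$ for $u<s$, and $Y_u=U_uRU_s^\dagger$ for $u\geq s$. The three formulas become
\begin{equation}\label{eq:gram}
\partial_AR=i\!\int_0^t\!W_u^\dagger AW_u\,du,\qquad
\partial_AW_s=i\!\int_0^t\!Y_u^\dagger AW_u\,du,\qquad
\partial_AR_s=i\!\int_0^t\!Y_u^\dagger AY_u\,du .
\end{equation}

\emph{Step 4: $\E W_s$ is not small.} Let $\mu$ be any probability measure on $\Omega$, and let primes refer to a second, independent sample from $\mu$. By \eqref{eq:gram} and cyclicity of the trace,
\begin{align}
\sum_{\alpha=0}^N\norm{\E_\mu\partial_\alpha W_s}_2^2
&=\E_\mu\iint\sum_{\alpha=0}^N\tau\big(W_v'^\dagger A_\alpha Y_v'Y_u^\dagger A_\alpha W_u\big)\,du\,dv\notag\\
&=\E_\mu\iint\big\langle W_v'W_u^\dagger,\Psi(Y_v'Y_u^\dagger)\big\rangle\,du\,dv ,\label{eq:mixed}
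\end{align}
where the integrals are over $[0,t]^2$. In the same way,
\begin{align}
\sum_{\alpha=0}^N\norm{\E_\mu\partial_\alpha R}_2^2&=\E_\mu\iint\big\langle W_v'W_u^\dagger,\Psi(W_v'W_u^\dagger)\big\rangle\,du\,dv,\label{eq:WW}\\
\sum_{\alpha=0}^N\norm{\E_\mu\partial_\alpha R_s}_2^2&=\E_\mu\iint\big\langle Y_v'Y_u^\dagger,\Psi(Y_v'Y_u^\dagger)\big\rangle\,du\,dv.\label{eq:YY}
\end{align}
By \eqref{eq:hyp} the form $\langle\cdot,\Psi(\cdot)\rangle$ is positive semidefinite. So \eqref{eq:mixed} is at most the geometric mean of \eqref{eq:WW} and \eqref{eq:YY}. Apply this with $\mu$ equal to the conditional law of $x$ given $\mathcal F_r$. Take the expectation, integrate over $r$, and use Cauchy--Schwarz once more. The result is
\[
\D(W_s)^2\leq\D(R)\,\D(R_s).
\]
By \eqref{eq:eta} and \eqref{eq:b}, both factors on the right are at most $b+\eta$. Hence $\sqrt{\Var W_s}\leq b+2\eta$, and for every $s\in[0,t]$
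\begin{equation}\label{eq:mean}
\norm{\E W_s}_2^2\geq\tfrac14+b^2-(b+2\eta)^2\geq\tfrac14-5\eta-4\eta^2\geq\tfrac18 .
\end{equation}

\emph{Step 5: $\D(R)$ is large.} Now let $\mu$ be the law of $x$ under $\Q$. Jensen's inequality, \eqref{eq:WW} and \eqref{eq:hyp} give
\begin{equation}\label{eq:lower}
\D(R)^2\geq\sum_{\alpha=0}^N\norm{\E\partial_\alpha R}_2^2\geq\frac{w^2}m\sum_{i=1}^mZ_i,\qquad
Z_i:=\E\iint\norm{\Phi_{I_i}(W_v'W_u^\dagger)}_2^2\,du\,dv .
\end{equation}
Fix $i$ and write $\Phi=\Phi_{I_i}$. We bound $Z_i$ in two ways. Both use $\norm{\Phi(X)}_2\geq|\tau(X)|$ and the inequality $\E\,\tau(W_u'W_u^\dagger)=\norm{\E W_u}_2^2\geq1/8$ from \eqref{eq:mean}.

For the first bound, write $W_v'W_u^\dagger=U_{v-u}'W_u'W_u^\dagger$. The unitary $O=e^{-i(v-u)\Phi(H')}$ acts trivially on $I_i$, so $\Phi(OX)=O\Phi(X)$. The definition of $\Omega$ gives $\norm{U_{v-u}'-O}_2\leq L|v-u|$, and \eqref{eq:R} gives $\norm{W_u'W_u^\dagger}_\infty\leq2$. Therefore
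\[
\norm{\Phi(W_v'W_u^\dagger)}_2\geq|\tau(W_u'W_u^\dagger)|-2L|v-u| .
\]
For $|v-u|\leq1/(32L)$ the right side has expectation at least $1/16$. Since $Lt\geq1$, this strip has area at least $t/(32L)$ in $[0,t]^2$. Thus $Z_i\geq2^{-13}t/L$.

For the second bound, fix both samples. The operators $W_v'=U_v'R'$ span a space of dimension at most $d$, so the continuous kernel $\tau(W_v'W_u^\dagger)$ has rank at most $d$. Comparing its trace with its Hilbert--Schmidt norm gives
\[
\iint|\tau(W_v'W_u^\dagger)|^2\,du\,dv\geq\frac1d\,\Big|\int_0^t\tau(W_u'W_u^\dagger)\,du\Big|^2 .
\]
Taking the expectation and using Jensen's inequality, we get $Z_i\geq t^2/(64d)$.

Together the two bounds give $Z_i\geq2^{-13}t^2/M$. By \eqref{eq:lower} and \eqref{eq:norm}, $\D(R)^2\geq8$. This contradicts $\D(R)\leq b+\eta<2$.
\end{proof}

We now check hypothesis \eqref{eq:hyp} for $\GUE$ terms. Their identity components affect only the global phase. We condition on these components and include them in $K$.

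\begin{lemma}\label{lm:blocks}
Let $G,G_1,\dots,G_m\sim\GUE(2^\ell)$ be independent, and let $\delta>0$. The traceless parts of the following perturbations satisfy \eqref{eq:hyp}, with $I_i$ the supports of the summands and $w^2=m\delta^2$.
\begin{enumerate}[(a)]
\item The sum $\delta\sum_{i=1}^mG_i$, where the $G_i$ act on disjoint sets. Here $\sigma^2=\delta^24^{-\ell}$ and $\kappa=m$.
\item The sum $\delta\sum_{j\in\Z_n}\pi_j(G)$. Here $m=n$, $\sigma^2=2\ell n\delta^24^{-\ell}$ and $\kappa=n/(2\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The operators $A_1,\dots,A_N$ are distinct non-identity Pauli strings multiplied by $\sigma$. This gives the first inequality. The term $A_0XA_0$ restores the $m$ missing identity strings, so $\Psi=\delta^2\sum_i\Phi_{I_i}$.

(b) Now $A_P=\delta2^{-\ell}\sum_j\pi_j(P)$ for $P\neq\id$, and the same formula with $P=\id$ gives $A_0$. If $X$ is traceless, then $\pi_j(X)$ is orthogonal to all but at most $2\ell-1$ of the operators $\pi_{j'}(X)$. Hence $\norm{\sum_j\pi_j(X)}_2^2\leq2\ell n\norm{\pi_0(X)}_2^2$, which gives the first inequality. Next,
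\[
\Psi=\delta^2\sum_{j,j'}\Phi_{jj'},\qquad\Phi_{jj'}(X)=4^{-\ell}\sum_P\pi_j(P)\,X\,\pi_{j'}(P)^\dagger .
\]
The maps $X\mapsto\pi_j(P)X\pi_{j'}(P)^\dagger$ form a unitary representation of the Pauli group modulo phases. Their average $\Phi_{jj'}$ is therefore an orthogonal projection. Dropping the terms with $j\neq j'$ gives the second inequality.
\end{proof}

\subsection{From single balls to all circuits and all times}

\begin{lemma}\label{lm:union}
Fix $p>1$, $q,h>0$ and $0<\vep<\vep'$, and let $k(t)=\min\{n^pt^q,2^n\}$. Let $\Ev$ be an event on which $\norm{H}_\infty\leq n^2$. Suppose that for every $t\geq1$ and every unitary $V$,
\[
\Pp\big(\Ev\cap\{\dd(U_t,V)<\vep'\}\big)\leq e^{-y(t)},\qquad y(t)=k(t)/\log^hk(t).
\]
Then for large $n$, with probability at least $\Pp(\Ev)-1/n$,
\[
C_\vep(U_t)\geq k(t)/\log^{h+2}k(t)\qquad\text{for all }1\leq t\leq T=\exp(2^n/n^{h+1}).
\]
The same holds for states, with $\mathrm D(\psi_t,V\psi_0)$ in place of $\dd(U_t,V)$.
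\end{lemma}

\begin{proof}
For large $n$, both $y(t)$ and $r(t)=k(t)/\log^{h+2}k(t)$ are nondecreasing. Since $z/\log^hz\geq z^{1/p}$ for large $z$, we have $y(t)\geq\min\{nt^{q/p},2^n/n^h\}$. The number of circuits with at most $r(t)$ gates is at most $(Cn^2)^{r(t)}\leq e^{y(t)/2}$.

Consider the grid of times $t'\in n^{-3}\Z\cap[1,T+1]$. The probability that $\Ev$ holds and that some $U_{t'}$ is at distance less than $\vep'$ from a circuit with at most $r(t')$ gates is bounded by
\[
\sum_{t'}e^{-y(t')/2}\leq n^3\sum_{j\geq1}e^{-nj^{q/p}/2}+n^3(T+1)\,e^{-2^{n-1}/n^h}\leq\frac1n .
\]
Given $t\in[1,T]$, round it up to a grid point $t'$. On $\Ev$ we have $\dd(U_t,U_{t'})\leq2/n<\vep'-\vep$, and $r(t)\leq r(t')$. The claim follows. The proof for states is identical.
\end{proof}

\subsection{Hamiltonians with GUE tails}

For $G\sim\GUE(2^\ell)$ one has $\Pp(\norm{G}_\infty\geq2+u)\leq2\exp(-2^\ell u^2/2)$ \cite{AS17}. So with probability at least $1-1/n$, all the matrices $G_{j,\ell}$ have norm at most $C\sqrt{\log n}$. Call this event $\Ev$. Each site belongs to $\ell$ of the intervals of length $\ell$, so on $\Ev$
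\begin{equation}\label{eq:typical}
\norm{H}_\infty\leq Cn\sqrt{\log n}\leq n^2,\qquad J(H)\leq J:=C\sqrt{\log n}.
\end{equation}

\begin{theorem}\label{th:gue}
Let $0<a<1$ and $0<\vep<2$, and let $H$ be as in Definition \ref{def:gue}, in either version. Put $k(t)=\min\{(nt)^{1/a}/t,\,2^n\}$. With probability at least $1-2/n$ we have $C_\vep(U_t)=\widetilde\Omega(k(t))$ for all $1\leq t\leq\exp(2^n/n^C)$.
\end{theorem}

\begin{proof}
Fix $t\geq1$ and $V$. Put $L_\ell=J\sqrt\ell\geq1$ and $M_\ell=\min\{L_\ell t,2^n\}$. Let $\ell$ be the largest integer in $[1,n]$ such that
\begin{equation}\label{eq:scale}
\frac n{2\ell}\,g^24^{-a\ell}\,t^2\geq2^{16}M_\ell .
\end{equation}
It exists, because $\ell=1$ satisfies \eqref{eq:scale} for large $n$.

In the disordered version, choose $m=\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$ and condition on all other terms. In the translation invariant version, condition on all $G_{\ell'}$ with $\ell'\neq\ell$. In both cases Lemma \ref{lm:blocks} applies with $\delta=g2^{-a\ell}$ and gives
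\[
w^2\geq\frac n{2\ell}\,g^24^{-a\ell},\qquad\frac{w^2}{\sigma^2}\geq\frac{4^\ell}{2\ell},\qquad\kappa\leq n .
\]
On $\Ev$ we have $\max_i\norm{H-\Phi_{I_i}(H)}_2\leq L_\ell$, by \eqref{eq:local} and \eqref{eq:typical}. By \eqref{eq:scale} we can apply Theorem \ref{th:jump} with $L=L_\ell$. Averaging over the conditioning,
\begin{equation}\label{eq:ball}
\Pp\big(\Ev\cap\{\dd(U_t,V)<2\}\big)\leq4e^{n-F},\qquad F=\frac{c\,4^\ell}{\ell M_\ell}.
\end{equation}

If $\ell=n$, then $F\geq c2^n/n$, so $F=\widetilde\Omega(k(t))$. If $\ell<n$, then \eqref{eq:scale} fails for $\ell+1$, which gives $4^{a\ell}\geq c\,nt/(J\ell^{3/2})$. Hence
\[
F\geq\frac{c\,4^\ell}{J\ell^{3/2}\,t}\geq\frac{c\,z}{(J\ell^{3/2})^{1+1/a}},\qquad z=\frac{(nt)^{1/a}}t .
\]
Inequality \eqref{eq:scale} implies $\ell\leq C\log(nt)$. Since $a<1$ and $z\geq(nt)^{1/a-1}$, both $\ell$ and $J$ are at most $C\log z$. So $F=\widetilde\Omega(z)$, and again $F=\widetilde\Omega(k(t))$.

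As $k(t)\geq n^{1/a}$ and $1/a>1$, the factor $4e^n$ in \eqref{eq:ball} can be absorbed into the exponent. We conclude by Lemma \ref{lm:union} with $\vep'=2$, $p=1/a$ and $q=1/a-1$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $H_0$ has finite range and bounded terms, then on $\Ev$ we have $C_\vep(U_t)\leq(nt)^C$ for all $t\geq1$.
\end{proposition}

\begin{proof}
Discard the random terms of length greater than $\ell=\lceil a^{-1}\log(n^2t)\rceil$. This changes $U_t$ in operator norm by at most $Cnt\sqrt{\log n}\,2^{-a\ell}\leq\vep/6$. There remain $O(n^2)$ terms, whose norms sum to at most $n^2$. The Lie--Trotter formula with $Cn^4t^2$ steps therefore has error at most $\vep/6$. Each factor acts on at most $\ell$ qubits, so it is a product of $O(\ell^24^\ell)\leq(nt)^C$ two-qubit unitaries \cite{NC00}. The Solovay--Kitaev theorem \cite{DN06} replaces these by gates from our set, up to phases, with total error $\vep/6$ and polylogarithmic overhead.
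\end{proof}

The recurrence bound is classical, and we include it for completeness. See \cite{KO26} for a detailed study of recurrence times.

\begin{proposition}\label{prop:rec}
For every Hermitian $H$ there is an integer $1\leq t\leq\lceil4\pi/\vep\rceil^{d}$ with $C_\vep(U_t)=C_\vep(\psi_t)=0$.
\end{proposition}

\begin{proof}
By Dirichlet's theorem on simultaneous approximation, there is such a $t$ for which every eigenvalue of $tH$ is within $\vep/2$ of $2\pi\Z$. Then $\dd(U_t,\id)\leq\vep$.
\end{proof}

Whenever our lower bounds hold, this time must exceed $T$. This gives part (c) of Results \ref{res:gue} and \ref{res:diag}.

\subsection{Hamiltonians with diagonal Gaussian tails}\label{sec:diag}

Let $H$ be as in Definition \ref{def:diag}. Write $H=H_{\leq\ell}+H_{>\ell}$ according to the lengths of the terms. A union bound over entries shows that $\norm{D_{j,\ell}}_\infty\leq C\sqrt{\ell+\log n}$ for all $j$ and $\ell$, with probability at least $1-1/n$. Also $\E\norm{H_{>\ell}}_2^2\leq Cn4^{-a\ell}$, and a centered Gaussian vector $X$ satisfies $\Pp\big(|X|>(1+u)(\E|X|^2)^{1/2}\big)\leq e^{-u^2/2}$. So with probability at least $1-2/n$, for all $0\leq\ell\leq n$,
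\begin{equation}\label{eq:tails}
\norm{H_{>\ell}}_\infty\leq Cn2^{-a\ell}\sqrt{\ell+\log n},\qquad\norm{H_{>\ell}}_2\leq C2^{-a\ell}\sqrt{n\log n}.
\end{equation}
From now on $\Ev$ denotes this event. Taking $\ell=0$ shows that $\norm{H}_\infty\leq n^2$ on $\Ev$.

\begin{theorem}\label{th:diag}
Let $a>0$, $0<\vep<1$ and $k(t)=\min\{n(nt)^{1/a},2^n\}$. With probability at least $1-3/n$ we have $C_\vep(U_t)=\widetilde\Theta(k(t))$ for all $1\leq t\leq\exp(2^n/n^C)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Group the terms by their first site. Then $e^{-itH_{\leq\ell}}$ is a product of $n$ diagonal unitaries on $\ell$ qubits each. Each of them is a product of $O(2^\ell)$ two-qubit unitaries \cite{BM04}. By the Solovay--Kitaev theorem, for all $t$,
\begin{equation}\label{eq:compile}
C_{\vep/2}(e^{-itH_{\leq\ell}})=\widetilde O(n2^\ell).
\end{equation}
Take $\ell=\min\{n,\lceil a^{-1}\log(nt\log(nt))\rceil\}$. On $\Ev$ we have $2t\norm{H_{>\ell}}_\infty\leq\vep/2$, and $n2^\ell=\widetilde O(k(t))$.

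\emph{Lower bound.} Let $\ell$ be the largest integer in $[1,n]$ with $\frac n{2\ell}2^{-a\ell}t\geq20$, and let $m=\lfloor n/\ell\rfloor$. For large $n$ we have $4\leq\ell\leq C\log(nt)$. Either $\ell=n$ or $2^{a\ell}\geq c\,nt/\ell$. In both cases $m2^\ell=\widetilde\Omega(k(t))$.

Choose $m$ disjoint intervals of length $\ell$ and condition on all other terms. Let $U_t$ and $U_t'$ be two conditionally independent samples. For every $V$,
\begin{equation}\label{eq:two}
\Pp\big(\dd(U_t,V)<1\big)^2\leq\Pp\big(\dd(U_t,U_t')<2\big).
\end{equation}
The unitary $U_t^\dagger U_t'$ is a tensor product of $m$ independent diagonal unitaries. Each of them has $2^\ell$ independent Gaussian phases, with standard deviation $s=\sqrt2\,2^{-a\ell}t\geq20\sqrt2/m$.

Suppose that $\dd(U_t,U_t')<2$. By \eqref{eq:arc}, the spectrum of the tensor product lies in an arc of length less than $\pi$. The same is then true of each factor. Let $\beta_i<\pi$ be the length of the shortest arc that contains the spectrum of the $i$th factor. Choose in each factor the eigenvalue at the start of this arc, and switch these eigenvalues one at a time to the end of the arc. Their product advances by $\beta_1,\dots,\beta_m$ and never leaves an arc of length less than $\pi$. So $\sum_i\beta_i<\pi$. In particular, at least $m/2$ indices satisfy $\beta_i\leq\beta:=\min\{\pi,2\pi/m\}$.

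Modulo $2\pi$, each phase has density at most $\rho=\frac1{2\pi}+\frac1{s\sqrt{2\pi}}$, and $\rho\beta\leq\frac12+\frac{\sqrt\pi}{20}<0.6$. Summing over the choice of the phase at which the arc starts, and using $2^\ell\geq16$, we get
\[
\Pp(\beta_i\leq\beta)\leq2^\ell(0.6)^{2^\ell-1}\leq e^{-2^\ell/4}.
\]
So the right side of \eqref{eq:two} is at most $2^me^{-m2^\ell/8}\leq e^{-m2^\ell/16}$. We average over the conditioning and apply Lemma \ref{lm:union} with $\vep'=1$, $p=1+1/a$ and $q=1/a$.
\end{proof}

\section{State complexity}\label{sec:states}

We keep the model and the notation of Subsection \ref{sec:diag}. Every diagonal operator $X$ satisfies $|X\psi_0|=\norm{X}_2$. For states, errors from different intervals therefore add in squares, which explains the different power of $n$.

\begin{theorem}\label{th:state}
Let $a>0$, $0<\vep<1$ and $k(t)=\min\{n(\sqrt n\,t)^{1/a},2^n\}$. With probability at least $1-3/n$ we have $C_\vep(\psi_t)=\widetilde\Theta(k(t))$ for all $1\leq t\leq\exp(2^n/n^C)$.
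\end{theorem}

\begin{proof}
\emph{Upper bound.} Take $\ell=\min\{n,\lceil a^{-1}\log(\sqrt n\,t\log n)\rceil\}$. By \eqref{eq:tails}, discarding $H_{>\ell}$ changes $\psi_t$ by at most $t\norm{H_{>\ell}}_2\leq\vep/2$. Now use \eqref{eq:compile}.

\emph{Lower bound.} Fix $\vep'\in(\vep,1)$, put $\omega=\sqrt{1-\vep'^2}$, and define $s_0$ by $e^{-s_0/4}=\omega/2$. Let $\ell$ be the largest integer in $[1,n]$ with $\frac n{2\ell}4^{-a\ell}t^2\geq s_0$, and let $m=\lfloor n/\ell\rfloor$. Then $\ell\leq C\log(nt)$, and either $\ell=n$ or $4^{a\ell}\geq c\,nt^2/\ell$. So $m2^\ell=\widetilde\Omega(k(t))$.

Choose $m$ disjoint intervals of length $\ell$. On each of them, $D_{j,\ell}$ is a combination of the $2^\ell$ diagonal Pauli strings, with independent Gaussian coefficients of variance $2^{-\ell}$. We condition on all other terms and on the identity components. As in Step 1 of the proof of Theorem \ref{th:jump}, we also condition on part of the variance of the remaining coefficients. This leaves
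\[
U_t=U_*e^{-i\Theta},\qquad\Theta=\Big(\frac{s_0}{m2^\ell}\Big)^{1/2}\sum_Px_PP .
\]
Here $U_*$ is a fixed unitary, $x$ is a standard Gaussian vector, and $P$ runs over the $m(2^\ell-1)$ non-identity diagonal strings supported in one of the chosen intervals.

Fix a unit vector $\chi$ and let $f(x)=\langle\chi|U_*e^{-i\Theta}|\psi_0\rangle$. Every diagonal entry of $\Theta$ is a centered Gaussian of variance $s_0(1-2^{-\ell})\geq s_0/2$. Hence $|\E f|\leq e^{-s_0/4}=\omega/2$. The strings $P$ are orthonormal, so $f$ is Lipschitz with constant $(s_0/(m2^\ell))^{1/2}$. Gaussian concentration \cite{BLM13}, applied to the real and imaginary parts of $f$, gives
\[
\Pp\big(\mathrm D(\psi_t,\chi)<\vep'\big)=\Pp(|f|>\omega)\leq4\exp\Big(-\frac{\omega^2m2^\ell}{16s_0}\Big).
\]
We average over the conditioning and apply Lemma \ref{lm:union} with $p=1+1/(2a)$ and $q=1/a$.
\end{proof}

\appendix
\section*{Appendix}
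\section{Gaussian calculus on an unlikely event}

We use three standard facts. Let $\mu$ be a probability measure on $\R^N$ whose relative entropy with respect to $\gamma$, in natural units, is $\Lambda$.
\begin{enumerate}[(i)]
\item The entropy inequality: $\E_\mu F\leq\Lambda+\ln\E_\gamma e^F$ \cite{BLM13}.
\item Talagrand's inequality: there is a coupling of $X\sim\mu$ and $Z\sim\gamma$ with $\E|X-Z|^2\leq2\Lambda$ \cite{Tal96}.
\item The Poincar\'e inequality: $\Var_\gamma f\leq\E_\gamma\norm{\nabla f}_{\mathrm F}^2$ \cite{BLM13}.
\end{enumerate}
Here $\nabla f$ is the Jacobian matrix and $\norm{\cdot}_{\mathrm F}$ is the unnormalized Frobenius norm.

We first show that conditioning changes the averaged Jacobian of a Lipschitz map by an amount that does not depend on the dimension. The change of variables in the proof is a known way to bound Gaussian divergences; see \cite{UZ00} and \cite[Appendix B]{CCLZ26}.

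\begin{lemma}\label{lm:jac}
Let $\mu=\gamma(\,\cdot\mid\Omega)$, where $\gamma(\Omega)=e^{-\Lambda}>0$. If $f$ is a $C^1$, $\lambda$-Lipschitz map from $\R^N$ to a Euclidean space, then
\[
\norm{\E_\mu\nabla f-\E_\gamma\nabla f}_{\mathrm F}\leq7\lambda\sqrt\Lambda .
\]
\end{lemma}

\begin{proof}
The relative entropy of $\mu$ is $\Lambda$. We may assume $\lambda=1$ and $\E_\gamma f=0$. Let $B=\E_\mu\nabla f-\E_\gamma\nabla f$ and $\beta=\norm{B}_{\mathrm F}$, and note that $\norm{B}_\infty\leq2$. The vector field $b=B^{\mathsf T}f$ on $\R^N$ is $2$-Lipschitz, and $\norm{\nabla b}_{\mathrm F}\leq\beta$. Since $\operatorname{div}b=\tr(B^{\mathsf T}\nabla f)$, Gaussian integration by parts gives
\begin{equation}\label{eq:split}
\beta^2=\E_\mu\operatorname{div}b-\E_\gamma\operatorname{div}b=\E_\mu[\operatorname{div}b-x\cdot b]+\big(\E_\mu[x\cdot b]-\E_\gamma[x\cdot b]\big).
\end{equation}

Take the coupling from (ii). By (iii), $\E|b(Z)|^2\leq\beta^2$, and therefore
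\begin{equation}\label{eq:bX}
\big(\E|b(X)|^2\big)^{1/2}\leq\beta+2\sqrt{2\Lambda}.
\end{equation}
We have
\[
X\cdot b(X)-Z\cdot b(Z)=(X-Z)\cdot b(X)+(BZ)\cdot\big(f(X)-f(Z)\big),
\]
and $\E|BZ|^2=\beta^2$. By Cauchy--Schwarz, the second term on the right of \eqref{eq:split} is at most $2\beta\sqrt{2\Lambda}+4\Lambda\leq\beta^2/4+12\Lambda$.

For the first term, note that the map $x\mapsto x+b(x)/8$ is injective. Its image has Gaussian measure at most one, so
\[
\E_\gamma\Big[\det\big(\id+\tfrac18\nabla b\big)\exp\big(-\tfrac18\,x\cdot b-\tfrac1{128}|b|^2\big)\Big]\leq1 .
\]
For a real matrix $A$ with $\norm{A}_\infty\leq1/2$, the power series of the logarithm gives $\ln\det(\id+A)\geq\tr A-\norm{A}_{\mathrm F}^2$. Hence (i) and \eqref{eq:bX} yield
\[
\tfrac18\,\E_\mu[\operatorname{div}b-x\cdot b]\leq\Lambda+\tfrac1{64}\beta^2+\tfrac1{128}(2\beta^2+16\Lambda).
\]
So the first term is at most $\beta^2/4+9\Lambda$. Altogether $\beta^2\leq\beta^2/2+21\Lambda$, that is, $\beta^2\leq42\Lambda$.
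\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:clark}]
Let $\Gamma_r=\E_\Pp[\nabla f(\xi_1)\mid\mathcal F_r]$, so that $\norm{\Gamma_r}_\infty\leq\lambda$. It\^o's formula, applied to the heat extension of $f$, gives the Clark--Ocone representation
\[
f(\xi_1)=\E_\gamma f+\int_0^1\Gamma_r\,d\xi_r .
\]
It also holds $\Q$-almost surely, because $\Q$ is absolutely continuous with respect to $\Pp$. The relative entropy of $\Q$ with respect to $\Pp$ is $\Lambda$. By F\"ollmer's theorem \cite{Fol85,Leh13}, we can write $d\xi_r=d\tilde\xi_r+v_r\,dr$, where $\tilde\xi$ is a Brownian motion under $\Q$, the drift $v$ is adapted, and $\E_\Q\int_0^1|v_r|^2dr=2\Lambda$.

The drift contributes $\int_0^1\Gamma_rv_r\,dr$ to $f(\xi_1)$, and this has norm at most $\lambda\sqrt{2\Lambda}$ in $L^2(\Q)$. The It\^o isometry then gives
\begin{equation}\label{eq:ito}
\Big|\big(\Var_\Q f(\xi_1)\big)^{1/2}-\Big(\int_0^1\E_\Q\norm{\Gamma_r}_{\mathrm F}^2\,dr\Big)^{1/2}\Big|\leq\lambda\sqrt{2\Lambda}.
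\end{equation}

Fix $r<1$ and write $\xi_1=\xi_r+\sqrt{1-r}\,Z$. Given $\mathcal F_r$, the vector $Z$ has law $\gamma$ under $\Pp$. Under $\Q$ its conditional law is $\gamma$ conditioned on a set of measure $p_r=\Pp(\xi_1\in\Omega\mid\mathcal F_r)$. We apply Lemma \ref{lm:jac} to the $\lambda$-Lipschitz map $z\mapsto f(\xi_r+\sqrt{1-r}\,z)/\sqrt{1-r}$ and obtain
\[
\big\|\E_\Q[\nabla f(\xi_1)\mid\mathcal F_r]-\Gamma_r\big\|_{\mathrm F}^2\leq49\lambda^2\ln(1/p_r).
\]
On $\mathcal F_r$ the density of $\Q$ is $e^\Lambda p_r$, so $\E_\Q\ln(1/p_r)\leq\ln\E_\Q(1/p_r)\leq\Lambda$. Replacing $\Gamma_r$ by $\E_\Q[\nabla f(\xi_1)\mid\mathcal F_r]$ in \eqref{eq:ito} therefore costs at most $7\lambda\sqrt\Lambda$. Since $7+\sqrt2<9$, the lemma follows.
\end{proof}

\begin{thebibliography}{OKHH24}
\small
\bibitem[Aar16]{Aar16} S. Aaronson. The complexity of quantum states and transformations: from quantum money to black holes. arXiv:1607.05256.
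\bibitem[AA17]{AA17} Y. Atia and D. Aharonov. Fast-forwarding of Hamiltonians and exponentially precise measurements. \emph{Nat. Commun.} 8, 1572 (2017).
\bibitem[AS17]{AS17} G. Aubrun and S. Szarek. \emph{Alice and Bob Meet Banach}. AMS, 2017.
\bibitem[BB17]{BB17} T. Bohdanowicz and F. Brand\~ao. Universal Hamiltonians for exponentially long simulation. arXiv:1710.02625.
\bibitem[BLM13]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[BCH+21]{BCH21} F. Brand\~ao, W. Chemissany, N. Hunter-Jones, R. Kueng and J. Preskill. Models of quantum complexity growth. \emph{PRX Quantum} 2, 030316 (2021).
\bibitem[BS18]{BS18} A. Brown and L. Susskind. Second law of quantum complexity. \emph{Phys. Rev. D} 97, 086015 (2018).
\bibitem[BM04]{BM04} S. Bullock and I. Markov. Asymptotically optimal circuits for arbitrary $n$-qubit diagonal computations. \emph{Quantum Inf. Comput.} 4, 27 (2004).
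\bibitem[CHH+25]{CHH25} C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan. Incompressibility and spectral gaps of random circuits. \emph{FOCS} 2025.
\bibitem[CCLZ26]{CCLZ26} F. Chen, S. Chewi, J. Lu and M. S. Zhang. Sharp Gaussian divergence and Bernstein--Markov inequalities. arXiv:2609.32851.
\bibitem[DN06]{DN06} C. Dawson and M. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6, 81 (2006).
\bibitem[EDB+22]{EDB22} A. Ehrenberg, A. Deshpande, C. Baldwin, D. Abanin and A. Gorshkov. Simulation complexity of many-body localized systems. arXiv:2205.12967.
\bibitem[F\"ol85]{Fol85} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences 69. Springer, 1985.
\bibitem[HHKL18]{HHKL18} J. Haah, M. Hastings, R. Kothari and G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. arXiv:1801.03922.
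\bibitem[HFK+22]{HFK22} J. Haferkamp, P. Faist, N. Kothakonda, J. Eisert and N. Yunger Halpern. Linear growth of quantum circuit complexity. \emph{Nat. Phys.} 18, 528 (2022).
\bibitem[HNO14]{HNO14} D. Huse, R. Nandkishore and V. Oganesyan. Phenomenology of fully many-body-localized systems. \emph{Phys. Rev. B} 90, 174202 (2014).
\bibitem[KO26]{KO26} M. Kotowski and M. Oszmaniec. Tight bounds on recurrence time in closed quantum systems. arXiv:2601.10409.
\bibitem[KOH23]{KOH23} M. Kotowski, M. Oszmaniec and M. Horodecki. Extremal jumps of circuit complexity of unitary evolutions generated by random Hamiltonians. arXiv:2303.17538.
\bibitem[LPC26]{LPC26} W. Lee, S. Pilatowsky-Cameo and S. Choi. Sustained growth of quantum circuit complexity in many-body Hamiltonian dynamics. arXiv:2609.26885.
\bibitem[Leh13]{Leh13} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.} 49, 885 (2013).
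\bibitem[Li26]{Li26} Z. Li. One gate at a time: complexity growth in random quantum circuits. arXiv:2609.17457.
\bibitem[NC00]{NC00} M. Nielsen and I. Chuang. \emph{Quantum Computation and Quantum Information}. Cambridge University Press, 2000.
\bibitem[OKHH24]{OKHH24} M. Oszmaniec, M. Kotowski, M. Horodecki and N. Hunter-Jones. Saturation and recurrence of quantum complexity in random local quantum dynamics. \emph{Phys. Rev. X} 14, 041068 (2024).
\bibitem[SPA13]{SPA13} M. Serbyn, Z. Papi\'c and D. Abanin. Local conservation laws and the structure of the many-body localized states. \emph{Phys. Rev. Lett.} 111, 127201 (2013).
\bibitem[SS14]{SS14} D. Stanford and L. Susskind. Complexity and shock wave geometries. \emph{Phys. Rev. D} 90, 126007 (2014).
\bibitem[Tal96]{Tal96} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 587 (1996).
\bibitem[\"UZ00]{UZ00} A. S. \"Ust\"unel and M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
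\bibitem[Wat18]{Wat18} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
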